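\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\bf A direct proof of the null limit of the Poisson QMLE change-point test in integer-valued time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Diop and Kengne (2020) test a count time series for a change of parameter by comparing the Poisson quasi-maximum likelihood estimators on the two sides of each split point. Their main theorem identifies the null limit of the statistic as a weighted supremum of a Brownian bridge. We give a short, self-contained proof. The estimators are handled by the ergodic theorem and one Taylor expansion, and the weight by one elementary supermartingale. No Gaussian coupling and no earlier result on the estimator is used, and three of the original assumptions are dropped. The proof covers every weight of the original statement, apart from some discontinuous ones for which we show that the conclusion is false.

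\medskip
\noindent{\em Keywords}: Change-point, count time series, Poisson QMLE, weight function, martingale inequality.

\section{Introduction}
Let $\Theta\subset\R^d$ be compact, and let $(f_\theta)_{\theta\in\Theta}$ be non-negative measurable functions on $\N_0^{\N}$, where $\N_0=\{0,1,\ldots\}$. We work with the following semiparametric model.

\medskip
{\bf Class} $\mathcal{OD}_{\Z}(f_\theta)$: the $\N_0$-valued processes $(Y_t)_{t\in\Z}$ such that, with $\F_t=\sigma(Y_s,\,s\le t)$,
\begin{equation}\label{model}
\E(Y_t|\F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\ldots),\qquad t\in\Z .
\end{equation}

Ahmad and Francq (2016) studied the Poisson quasi-maximum likelihood estimator (PQMLE) in this class. Diop and Kengne (2020), cited below as [DK], built a weighted change-point statistic from it. Our subject is their Theorem 3.1, which gives the limit law of this statistic when there is no change.

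\medskip
Tests of this form appear in Kengne (2012), Doukhan and Kengne (2015) and Diop and Kengne (2017). The argument in [DK] relies on the limit theory of Ahmad and Francq and on four lemmas from Doukhan and Kengne (2015) and Diop and Kengne (2017, 2021a). It also leaves two steps unproved. Remainders obtained for one split point are treated as uniform over all split points, and the contribution of the two ends of the sample is bounded only for the limiting bridge. The later paper of Diop and Kengne (2021b) concerns the unweighted statistic and, for count series, assumes four moments.

The usual way to treat a weight is to couple the partial sums with Brownian motions. For independent data, see Cs\"org\H{o} {\it et al.} (1986), Cs\"org\H{o} and Horv\'ath (1997) and Cs\"org\H{o} {\it et al.} (2007). For time series one uses couplings with a rate, both forward and backward in time, as in Assumption 1.1 of Horv\'ath and Rice (2020). No such coupling is among the hypotheses of [DK].

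\medskip
The proof given here has two parts.
\begin{itemize}
\item[(i)] We linearize the PQMLE up to a {\em relative} error. Such an expansion needs no rate of convergence, so the ergodic theorem makes it uniform over the split points. With the functional central limit theorem, this already settles the unweighted case.
\item[(ii)] We bound both ends of the sample with the supermartingale of Delyon (2009). It gives Gaussian tails with the sharp constant from second moments alone, so that a union bound replaces the coupling.
\end{itemize}

The assumptions are listed in Section 2 and the results in Section 3. Section 4 explains why the sequential limit theorem of [DK] is not reproved. Section 5 concludes, and Section 6 contains the proofs.

\section{Assumptions and Poisson QMLE}\label{sec2}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|g\|_\Theta=\sup_{\theta\in\Theta}\|g(\theta)\|$, and $\partial^i$ for the $i$-th derivative in $\theta$. A {\em segment} is a set $T=T_{j,k}=\{j,\ldots,k\}$, and $|T|$ is its cardinality. Put
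\[
\lambda_t(\theta)=f_\theta(Y_{t-1},Y_{t-2},\ldots),\qquad
\ell_t=Y_t\log\lambda_t-\lambda_t,\qquad
J_t=\lambda_t^{-1}\,\partial\lambda_t\,\partial\lambda_t' .
\]
For $t\ge1$, define $\wh\ell_t$ and $\wh J_t$ in the same way from $\wh\lambda_t(\theta)=f_\theta(Y_{t-1},\ldots,Y_1,0,0,\ldots)$. The PQMLE $\wh\theta(T)$ is any measurable maximizer of $\sum_{t\in T}\wh\ell_t$ over $\Theta$.

\medskip\noindent
{\bf Assumption A$_i(\Theta)$} ($i=0,1,2$): Each map $\theta\mapsto f_\theta(y)$ is of class $C^i$, $\|\partial^if_\theta(0)\|_\Theta<\infty$, and
\[
\|\partial^if_\theta(y)-\partial^if_\theta(\tilde y)\|_\Theta\le\sum_{k\ge1}\alpha_k^{(i)}|y_k-\tilde y_k|
\]
for all $y,\tilde y$, where $(\alpha_k^{(i)})_k$ is non-negative and summable.

\medskip\noindent
The process $Y\in\mathcal{OD}_\Z(f_{\theta^*})$ is stationary and ergodic, and
\begin{equation}\label{mom}
\E Y_0^3<\infty,\qquad \alpha_k^{(0)}+\alpha_k^{(1)}=O(k^{-\gamma})\ \text{ with }\gamma>3/2 .
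\end{equation}
Keeping the labels of [DK], we also assume:
\begin{enumerate}
\item[({\bf A0}):] $\inf_{\theta,y}f_\theta(y)>0$, and $\lambda_0(\theta)=\lambda_0(\theta^*)$ a.s.\ only for $\theta=\theta^*$;
\item[({\bf A1}):] $\theta^*$ lies in the interior of $\Theta$;
\item[({\bf A3}):] $J=\E J_0(\theta^*)$ and $I=\E[\partial\ell_0(\theta^*)\partial\ell_0(\theta^*)']$ are finite;
\item[({\bf A4}):] $J$ and $I$ are positive definite.
\end{enumerate}

\begin{rmrk}
All of these conditions are in force in Theorem 3.1 of [DK]. That theorem also asks for a moment of order larger than $3$, for $\sum_k\alpha_k^{(0)}<1$ and for three conditions (A2), (A5), (A6), none of which we use. In [DK], (A4) is phrased as the linear independence of the coordinates of $\partial\lambda_0(\theta^*)$, and $J$ and $I$ are then taken to be positive definite throughout. We state this property directly. It excludes degenerate cases such as $Y\equiv1$, $f_\theta\equiv\theta$, in which the statistic of [DK] is not defined.
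\end{rmrk}

The matrix $\Sigma=JI^{-1}J$ is estimated on $T$ by $\wh\Sigma(T)=\wh J(T)\wh I(T)^{-1}\wh J(T)$, where
\[
\wh J(T)=\frac1{|T|}\sum_{t\in T}\wh J_t(\wh\theta(T)),\qquad
\wh I(T)=\frac1{|T|}\sum_{t\in T}\partial\wh\ell_t(\wh\theta(T))\,\partial\wh\ell_t(\wh\theta(T))' .
\]
We set $\wh\Sigma(T)=0$ when $\wh I(T)$ is singular.

\section{Poisson QMLE for retrospective change-point detection}
The data are $Y_1,\ldots,Y_n$, and the hypotheses are the following.
\begin{enumerate}
\item[H$_0$:] The data come from a single process $Y\in\mathcal{OD}_\Z(f_{\theta^*})$.
\item[H$_1$:] $Y_t=Y_t^{(1)}$ for $t\le t^*$ and $Y_t=Y_t^{(2)}$ for $t>t^*$, where $Y^{(i)}\in\mathcal{OD}_\Z(f_{\theta_i^*})$ and $\theta_1^*\ne\theta_2^*$.
\end{enumerate}
Take integers $u_n,v_n\to\infty$, both $o(n)$, and put $\wh\Sigma_n=\frac12\big(\wh\Sigma(T_{1,u_n})+\wh\Sigma(T_{u_n+1,n})\big)$. The statistic of [DK] is $\wh C_n=\max_{v_n\le k\le n-v_n}\wh C_{n,k}$, where
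\[
\wh C_{n,k}=\frac{k^2(n-k)^2}{n^3q^2(k/n)}\big(\wh\theta(T_{1,k})-\wh\theta(T_{k+1,n})\big)'\,\wh\Sigma_n\,\big(\wh\theta(T_{1,k})-\wh\theta(T_{k+1,n})\big).
\]
The weight $q:(0,1)\to(0,\infty)$ is measurable, bounded away from zero on compact sets, non-decreasing near $0$ and non-increasing near $1$. Let
\[
I(q,c)=\int_0^1\exp\Big(-\frac{c\,q^2(\tau)}{\tau(1-\tau)}\Big)\frac{d\tau}{\tau(1-\tau)} .
\]
Since $\wh C_n$ involves $q$ only at the points $k/n$, a minimal regularity of $q$ is tacit in [DK]. Proposition \ref{propQ} shows that the exact requirement is the following one.

\medskip\noindent
{\bf Assumption Q}: {\em for each $\tau\in(0,1)$ there are integers $k_n$ with $k_n/n\to\tau$ and $\limsup_n q(k_n/n)\le q(\tau)$.}

\medskip\noindent
It holds as soon as $q$ is continuous from at least one side at each point.

\begin{thm}\label{th1}
Under H$_0$, suppose that the assumptions of Section \ref{sec2} and {\bf Q} hold, and that $I(q,c)<\infty$ for some $c>0$. Let $W_d$ be a $d$-dimensional Brownian bridge. Then
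\begin{equation}\label{main}
\wh C_n\xrightarrow[n\to\infty]{\mathcal D}\ \sup_{0<\tau<1}\frac{\|W_d(\tau)\|^2}{q^2(\tau)} .
\end{equation}
\end{thm}

Only one value of $c$ is required. The theorem thus includes critical weights, of order $(\tau\log\log(1/\tau))^{1/2}$ at $0$, for which the ends of the sample are not negligible.

The estimates used in the proof also give the consistency of the test (Theorem 3.2 of [DK]).

\begin{thm}\label{th2}
Under H$_1$ with $t^*=[n\tau^*]$ and $0<\tau^*<1$, suppose that both processes satisfy the assumptions of Section \ref{sec2} and that {\bf Q} holds. Then $\wh C_n\to\infty$ in probability.
\end{thm}

Finally, Assumption {\bf Q} costs no generality in Theorem \ref{th1}.

\begin{prop}\label{propQ}
If {\bf Q} fails and the other hypotheses of Theorem \ref{th1} hold, then (\ref{main}) is false.
\end{prop}
An example is the weight equal to $1/2$ at $\tau=1/\sqrt2$ and to $1$ elsewhere.

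\section{Sequential change-point detection}
Theorem 4.1 of [DK] is a null limit for a monitoring scheme. We do not reprove it, because it does not hold as printed. To see this, let the $Y_t$ be independent and uniform on $\{1,2\}$, with $f_\theta\equiv\theta$ and $\Theta=[1,2]$, so that $\wh\theta(T)$ is the sample mean. Take a constant boundary $c$ and the horizon $2$. With $m$ historical observations, of empirical variance $s_m^2$, the scheme raises an alarm if and only if
\[
\max_{m<k\le2m+1}\ \max_{m-v_m'\le j\le k-v_m'}\frac{\sqrt m\,(k-j)}{k\,s_m}\,\big|\wh\theta(T_{j,k})-\wh\theta(T_{1,m})\big|>c ,
\]
where $v'_m\to\infty$ and $v_m'=o(\sqrt m)$. Let $\Gamma(t)=W(t)-tW(1)$ for a Brownian motion $W$. By Donsker's theorem, the left side converges in law to
\[
U^*=\sup_{1\le s\le t\le2}|\Gamma(t)-\Gamma(s)|/t .
\]
The limit stated in [DK] is $U=\sup_{1<s<t\le2}|\Gamma(s)|/t=\sup_{1\le t\le2}|\Gamma(t)|/t$. Taking $s=1$ shows that $U^*\ge U$. The inequality is strict in a neighborhood of the polygonal path with values $0,-1,2$ at $t=1,\frac32,2$, and this neighborhood has positive probability. Hence the two laws differ.

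\section{Concluding remarks}
The Poisson form of the contrast enters the proof of Theorem \ref{th1} only through Lemma \ref{lem1}. The rest applies to any stationary ergodic martingale difference sequence with a finite, invertible covariance matrix. It can therefore be reused for any other contrast for which the conclusions of that lemma hold.

\section{Proofs of the main results}
The letter $C$ stands for finite constants. Besides textbook probability, we use two classical theorems.
\begin{itemize}
\item {\em Uniform ergodic theorem} (Ranga Rao (1962)). If $(g_t)_{t\in\Z}$ is a stationary ergodic sequence of continuous functions on $\Theta$ and $\E\|g_0\|_\Theta<\infty$, then $\|k^{-1}\sum_{t=1}^kg_t-\E g_0\|_\Theta\to0$ a.s.
\item {\em Functional central limit theorem} (Billingsley (1968), Theorem 23.1, with the Cram\'er--Wold device). For stationary ergodic martingale differences in $\R^d$ with identity covariance, the polygonal partial sum process divided by $\sqrt n$ converges in law in $C([0,1],\R^d)$ to a standard Brownian motion.
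\end{itemize}

\subsection{Results on the Poisson QMLE}
Assume H$_0$. Let $w_n=\min(u_n,v_n)$, and let $\Tn$ be the family of segments of $\{1,\ldots,n\}$ that contain $1$ or $n$ and have at least $w_n$ elements. Apply the ergodic theorem to $(g_t)$ and to $(g_{-t})$, and shift the final segments by stationarity. This gives
\begin{equation}\label{erg}
\max_{T\in\Tn}\Big\|\frac1{|T|}\sum_{t\in T}g_t-\E g_0\Big\|_\Theta=o_P(1).
\end{equation}
We have
\begin{equation}\label{der}
\partial\ell_t=\Big(\frac{Y_t}{\lambda_t}-1\Big)\partial\lambda_t,\qquad
\partial^2\ell_t=\Big(\frac{Y_t}{\lambda_t}-1\Big)\partial^2\lambda_t-\frac{Y_t}{\lambda_t}J_t .
\end{equation}
By (\ref{model}), ({\bf A3}) and ({\bf A4}), the vectors $\xi_t=I^{-1/2}\partial\ell_t(\theta^*)$ are stationary ergodic martingale differences with identity covariance. Put
\[
S(T)=\sum_{t\in T}\xi_t,\qquad D(T)=|T|\,I^{-1/2}J\big(\wh\theta(T)-\theta^*\big),
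\]
and note that $\E\|S(T)\|^2=d|T|$. The next lemma follows the classical scheme of consistency and Taylor expansion, as in Bardet and Wintenberger (2009) and Ahmad and Francq (2016), carried out on all of $\Tn$ at once.

\begin{lem}\label{lem1}
Under H$_0$ and the assumptions of Section \ref{sec2}:
\begin{enumerate}
\item[(i)] $\displaystyle\max_{T\in\Tn}\frac{\|D(T)-S(T)\|}{\|S(T)\|+\sqrt{|T|}}=o_P(1)$;
\item[(ii)] $\wh\Sigma(T)=\Sigma+o_P(1)$ for $T=T_{1,u_n}$ and for $T=T_{u_n+1,n}$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.}
Let $e_t=\|\wh\ell_t-\ell_t\|_\Theta+\|\partial\wh\ell_t-\partial\ell_t\|_\Theta+\|\wh J_t-J_t\|_\Theta$ and
\[
G_t=1+Y_t+\sum_{k\ge1}\big(\alpha^{(0)}_k+\alpha^{(1)}_k+\alpha^{(2)}_k\big)Y_{t-k},\qquad
\Delta_t=\sum_{k\ge t}\big(\alpha^{(0)}_k+\alpha^{(1)}_k\big)Y_{t-k}.
\]
By {\bf A}$_i(\Theta)$, the norms $\|\partial^i\lambda_t\|_\Theta$ and $\|\partial^i\wh\lambda_t\|_\Theta$ are at most $CG_t$ for $i\le2$, and $\|\partial^i\wh\lambda_t-\partial^i\lambda_t\|_\Theta\le\Delta_t$ for $i\le1$. Since $f_\theta$ is bounded away from zero, (\ref{der}) gives
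\begin{equation}\label{env}
\|\ell_t\|_\Theta+\|\partial^2\ell_t\|_\Theta+\|J_t\|_\Theta\le CG_t^3,\qquad e_t\le CG_t^2\Delta_t .
\end{equation}
By (\ref{mom}) and the inequalities of Minkowski and H\"older, $\E G_0^3<\infty$ and $\E e_t\le Ct^{1-\gamma}$.

Choose $\beta\in(0,1/2)$ with $\gamma+\beta>2$. If $t\in T\in\Tn$, then $|T|\ge w_n$ and $|T|\ge\min(t,n+1-t)$. Therefore, using the rearrangement inequality in the second step,
\begin{equation}\label{trunc}
\E\max_{T\in\Tn}\frac1{\sqrt{|T|}}\sum_{t\in T}e_t
\le Cw_n^{\beta-\frac12}\sum_{t=1}^nt^{1-\gamma}\big(t^{-\beta}+(n+1-t)^{-\beta}\big)
\le 2Cw_n^{\beta-\frac12}\sum_{t\ge1}t^{1-\gamma-\beta}\longrightarrow0 .
\end{equation}

(i) In this part every $o_P$ is uniform over $T\in\Tn$. By (\ref{erg}) and (\ref{trunc}), $\||T|^{-1}\sum_{t\in T}\wh\ell_t-\E\ell_0\|_\Theta=o_P(1)$. With $\rho=\lambda_0(\theta)/\lambda_0(\theta^*)$, (\ref{model}) and ({\bf A0}) give
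\begin{equation}\label{ident}
\E\ell_0(\theta^*)-\E\ell_0(\theta)=\E\big[\lambda_0(\theta^*)(\rho-1-\log\rho)\big]>0\qquad(\theta\ne\theta^*).
\end{equation}
As $\E\ell_0$ is continuous and $\Theta$ is compact, $\wh\theta(T)=\theta^*+o_P(1)$.

With probability tending to one, all the $\wh\theta(T)$ thus lie in an open ball centered at $\theta^*$ and contained in $\Theta$. Then $\sum_{t\in T}\partial\wh\ell_t(\wh\theta(T))=0$, so Taylor's formula and (\ref{trunc}) yield
\[
|T|\,H(T)\big(\wh\theta(T)-\theta^*\big)=I^{1/2}S(T)-\sum_{t\in T}\partial\ell_t(\wh\theta(T))=I^{1/2}S(T)+o_P(1)\sqrt{|T|},
\]
where $H(T)=-\int_0^1|T|^{-1}\sum_{t\in T}\partial^2\ell_t\big(\theta^*+s(\wh\theta(T)-\theta^*)\big)ds$. The function $\E\,\partial^2\ell_0$ is continuous, and it equals $-J$ at $\theta^*$ by (\ref{der}). Hence $H(T)=J+o_P(1)$ by (\ref{erg}). Multiplying the last display by $I^{-1/2}JH(T)^{-1}$ proves (i).

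\smallskip
(ii) Both segments belong to $\Tn$ for large $n$. By (\ref{erg}), (\ref{trunc}) and the consistency of $\wh\theta(T)$, we have $\wh J(T)=J+o_P(1)$. By (i), $\wh\theta(T)-\theta^*=O_P(|T|^{-1/2})$, so (\ref{env}) gives
\[
\Big(\frac1{|T|}\sum_{t\in T}\big\|\partial\wh\ell_t(\wh\theta(T))-\partial\ell_t(\theta^*)\big\|^2\Big)^{1/2}
\le\frac{\sum_{t\in T}e_t}{\sqrt{|T|}}+O_P(1)\Big(\frac{\max_{t\in T}G_t^3}{|T|}\cdot\frac{\sum_{t\in T}G_t^3}{|T|}\Big)^{1/2}.
\]
The right side is $o_P(1)$, because $\E G_0^3<\infty$ implies $|T|\,\prob(G_0^3>\varepsilon|T|)\to0$ for each $\varepsilon>0$. The Cauchy--Schwarz inequality and (\ref{erg}) now give $\wh I(T)=I+o_P(1)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
Write $S_k=S(T_{1,k})$, with $S_0=0$. Let $B_n$ be the polygonal process with $B_n(k/n)=n^{-1/2}(S_k-\frac knS_n)$. It converges in law to $W_d$. Put
\[
Z_n=\max_{v_n\le k\le n-v_n}\frac{\|B_n(k/n)\|}{q(k/n)},\qquad
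Z=\sup_{0<\tau<1}\frac{\|W_d(\tau)\|}{q(\tau)},\qquad
\kappa=\sup_{0<\tau<1}\frac{\sqrt{\tau(1-\tau)}}{q(\tau)} .
\]
For $\tau=k/n$, let $X_{n,k}=n^{-1/2}\big((1-\tau)D(T_{1,k})-\tau D(T_{k+1,n})\big)$. By Lemma \ref{lem1}(ii), $\wh C_{n,k}^{1/2}=(1+o_P(1))\|X_{n,k}\|/q(\tau)$ uniformly in $k$. Replacing $D$ by $S$ turns $X_{n,k}$ into $B_n(\tau)$. Moreover,
\[
S(T_{1,k})=\sqrt nB_n(\tau)+\tau S_n,\qquad S(T_{k+1,n})=-\sqrt nB_n(\tau)+(1-\tau)S_n .
\]
So Lemma \ref{lem1}(i) gives, uniformly in $v_n\le k\le n-v_n$,
\[
\|X_{n,k}-B_n(\tau)\|\le o_P(1)\Big(\|B_n(\tau)\|+\sqrt{\tau(1-\tau)}\,\big(2+n^{-1/2}\|S_n\|\big)\Big).
\]
Consequently,
\begin{equation}\label{red}
\big|\wh C_n^{1/2}-Z_n\big|\le o_P(1)\,(Z_n+\kappa).
\end{equation}
It remains to show that $\kappa<\infty$, that $Z<\infty$ a.s.\ and that $Z_n\to Z$ in law. For $q\equiv1$ this is immediate, and the proof ends here.

\medskip
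A general weight requires two more lemmas. The first bounds the sums over {\em all} subsegments of a segment, so it serves for both ends of the sample. Let
\[
V(T)=\frac13\sum_{t\in T}\big(\xi_t\xi_t'+2\,\E(\xi_t\xi_t'|\F_{t-1})\big).
\]

\begin{lem}\label{lem2}
For each $r\in(0,1)$ there is $K=K(r,d)$ such that, for all segments $T$ and all $y,w>0$,
\[
\prob\big(\|S(T')\|>y\text{ for some segment }T'\subset T,\ \ \|V(T)\|\le w\big)\le K\exp\Big(-\frac{ry^2}{2w}\Big).
\]
\end{lem}

\noindent{\bf Proof.}
We first recall the inequality of Delyon (2009); see also Howard {\it et al.} (2020). The derivative of $\log(1+x+x^2/3)-x+x^2/6$ is $x^3/(9+9x+3x^2)$, which has the sign of $x$. Hence $e^{x-x^2/6}\le1+x+x^2/3$ on $\R$. Let $(M_k)_{0\le k\le N}$ be a real square integrable martingale with $M_0=0$ and increments $\mu_t$, and let $V_k^M=\frac13\sum_{t\le k}(\mu_t^2+2\E(\mu_t^2|\F_{t-1}))$. Taking $x=z\mu_t$ shows that $\exp(zM_k-z^2V_k^M/2)$ is a supermartingale. Its maximal inequality, with $z=y/w$, gives
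\begin{equation}\label{delyon}
\prob\big(\max_{k\le N}M_k\ge y,\ V_N^M\le w\big)\le e^{-y^2/(2w)} .
\end{equation}

We may assume that $T=T_{1,N}$. Choose an integer $p\ge2$ with $(1-1/p)^4\ge r$, and a finite set $\mathcal U$ of unit vectors with $\max_{u\in\mathcal U}u'x\ge(1-1/p)\|x\|$ for all $x\in\R^d$. Put $y_1=(1-1/p)y$. On the event of the lemma, one of the martingales $M_k=u'S_k$, $u\in\mathcal U$, satisfies $V_N^M\le w$ and $M_k-M_j>y_1$ for some $j<k$.

For $0\le i<p$, let $\sigma_i$ be the first time at which $M\le-iy_1/p$; thus $\sigma_0=0$. Suppose that $M$ stays above $-y_1$, and take the largest $i$ with $\sigma_i\le j$. Then $M_j>-(i+1)y_1/p\ge M_{\sigma_i}-y_1/p$, and so $M_k-M_{\sigma_i}>(1-1/p)y_1$. In every case, therefore, one of the $p+1$ martingales $-M$ and $(M_k-M_{k\wedge\sigma_i})_k$ reaches $(1-1/p)^2y$. For each of them the variance term is at most $V_N^M$. By (\ref{delyon}), the lemma holds with $K=(p+1)|\mathcal U|$. \hfill$\Box$

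\medskip
The second lemma is a form of the classical integral test for the Brownian bridge (Cs\"org\H{o} {\it et al.} (1986)), which we prove for completeness. Put $h(\tau)=q(\tau)/\sqrt\tau$. The hypotheses on $q$ and the law of $W_d$ are invariant under $\tau\mapsto1-\tau$, so each statement at $0$ has a counterpart at $1$.

\begin{lem}\label{lem3}
Suppose that $I(q,c)<\infty$ for some $c>0$.
\begin{enumerate}
\item[(i)] We have $h(\tau)\to\infty$ as $\tau\to0$, $\kappa<\infty$, and $Z<\infty$ a.s.
\item[(ii)] If $0<a<b$ and $\prob(Z\le a)>0$, then $\sum_{j\ge1}\exp(-b^2h^2(r^j)/2)<\infty$ for every $r\in(0,1)$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.}
(i) For large $j$, monotonicity gives $q^2(\tau)/(\tau(1-\tau))\le4h^2(2^{-j})$ on $[2^{-j-1},2^{-j}]$. Hence $\sum_je^{-4ch^2(2^{-j})}<\infty$. Since $h\ge h(2^{-j})/\sqrt2$ on $[2^{-j},2^{1-j}]$, it follows that $h\to\infty$ at $0$, and then that $\kappa<\infty$. Each coordinate of $W_d$ has the law of $W(\tau)-\tau W(1)$ for a Brownian motion $W$, and
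\[
\prob\Big(\sup_{\tau\le2^{1-j}}|W(\tau)|>4\sqrt c\,q(2^{-j})\Big)\le2e^{-4ch^2(2^{-j})}.
\]
By the Borel--Cantelli lemma, $W_d/q$ is a.s.\ bounded near $0$, and likewise near $1$.

(ii) Choose an integer $m\ge1$ with $a_m:=a/\sqrt{1-r^m}<b$, and let $j\ge m$. Given $W_d$ on $[r^{j-m},1]$, the first coordinate of $W_d(r^j)$ is Gaussian with variance $r^j(1-r^m)$. Whatever its conditional mean, its absolute value exceeds $aq(r^j)$ with conditional probability at least $p_j=\prob(\mathcal N(0,1)>a_mh(r^j))$. Conditioning successively along any residue class $i$ modulo $m$, we get
\[
0<\prob(Z\le a)\le\prod_{j\ge m,\ j\equiv i}(1-p_j).
\]
So $\sum_jp_j<\infty$. Finally, $p_j\ge\exp(-b^2h^2(r^j)/2)$ for large $j$, because $a_m<b$ and $h(r^j)\to\infty$. \hfill$\Box$

\medskip
We now bound $\prob(Z_n>x)$, for $x>0$, from above and from below. The same separation is used for independent variables in Corollary 2(b) of Cs\"org\H{o} {\it et al.} (2007).

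\medskip\noindent
{\bf (1.)} Upper bound. We show, without using {\bf Q}, that
\begin{equation}\label{upper}
\limsup_{n}\prob(Z_n>x)\le\prob(Z\ge x).
\end{equation}
This is trivial if $\prob(Z\ge x)=1$. Otherwise $\prob(Z\le a)>0$ for some $a\in(0,x)$. Fix $r\in(0,1)$ with $b:=r^{5/2}x>a$, and let $\delta=r^{j_0}$ with $j_0$ large. By (\ref{erg}), the event
\[
\Omega_n=\{\|V(T)\|\le|T|/r\text{ for all }T\in\Tn\}
\]
has probability tending to one.

If $v_n\le k\le\delta n$, then $r^j<k/n\le r^{j-1}$ for some $j>j_0$. In that case $q(k/n)\ge q(r^j)$ and $T_{1,k}\subset T_{1,[nr^{j-1}]}\in\Tn$. Apply Lemma \ref{lem2} to the latter segment, with $y=rx\sqrt n\,q(r^j)$ and $w=nr^{j-2}$, and sum over $j$:
\[
\prob\Big(\Omega_n,\ \max_{v_n\le k\le\delta n}\frac{\|S_k\|}{\sqrt n\,q(k/n)}>rx\Big)\le K\sum_{j>j_0}\exp\big(-b^2h^2(r^j)/2\big).
\]
For the other term of $B_n$, Chebyshev's inequality gives
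\[
\prob\Big(\max_{v_n\le k\le\delta n}\frac{(k/n)\|S_n\|}{\sqrt n\,q(k/n)}>(1-r)x\Big)\le\frac{d\,\kappa^2\delta}{(1-\delta)(1-r)^2x^2}.
\]
Neither bound depends on $n$, and both tend to $0$ as $j_0\to\infty$, by Lemma \ref{lem3}. At the other end of the sample,
\[
-\sqrt nB_n(1-k/n)=S(T_{n-k+1,n})-(k/n)S_n ,
\]
so the same bounds hold, with final segments in place of initial ones and $q(1-\cdot)$ in place of $q$.

In the middle, the functional $g\mapsto\sup_{[\delta,1-\delta]}\|g\|/q$ is continuous on $C([0,1],\R^d)$, and its value at $W_d$ is at most $Z$. By the portmanteau theorem,
\[
\limsup_n\prob\Big(\sup_{[\delta,1-\delta]}\|B_n\|/q\ge x\Big)\le\prob(Z\ge x).
\]
Adding the three ranges and letting $j_0\to\infty$ proves (\ref{upper}).

\medskip\noindent
{\bf (2.)} Lower bound. By Skorokhod's representation we may assume that $B_n\to W_d$ uniformly a.s. For each $\tau\in(0,1)$, the integers $k_n$ of Assumption {\bf Q} eventually lie in $[v_n,n-v_n]$, so $\liminf_nZ_n\ge\|W_d(\tau)\|/q(\tau)$. Thus $\liminf_nZ_n\ge Z$ a.s., and Fatou's lemma gives $\liminf_n\prob(Z_n>x)\ge\prob(Z>x)$.

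\medskip
The two bounds show that $Z_n\to Z$ in law, and (\ref{main}) follows from (\ref{red}). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th2}}
Let $\ell_t^{(i)}$ be the function $\ell_t$ built from $Y^{(i)}$. Repeat the derivation of (\ref{env}) with $Y^{(1)}+Y^{(2)}$ in place of $Y$ in $G_t$ and $\Delta_t$, starting the sum in $\Delta_t$ at $k=t-t^*$ when $t>t^*$. This gives $\sup_{t,n}\E\|\wh\ell_t\|_\Theta<\infty$ and
\[
\E\|\wh\ell_t-\ell^{(1)}_t\|_\Theta\le Ct^{1-\gamma}\quad(t\le t^*),\qquad
\E\|\wh\ell_t-\ell^{(2)}_t\|_\Theta\le C(t-t^*)^{1-\gamma}\quad(t>t^*).
\]
Take $k_n$ from {\bf Q} at $\tau^*$, so that $k_n-t^*=o(n)$ and $q(k_n/n)$ is bounded. The averages of $\wh\ell_t$ over $T_{1,k_n}$ and $T_{k_n+1,n}$ then converge in probability, uniformly on $\Theta$, to $\E\ell_0^{(1)}$ and $\E\ell_0^{(2)}$. By (\ref{ident}), $\wh\theta(T_{1,k_n})-\wh\theta(T_{k_n+1,n})\to\theta_1^*-\theta_2^*\ne0$ in probability.

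The matrix $\wh\Sigma_n-\frac12\wh\Sigma(T_{1,u_n})$ is positive semi-definite, and $\wh\Sigma(T_{1,u_n})$ has a positive definite limit by Lemma \ref{lem1}(ii) applied to $Y^{(1)}$. Hence, for some $\varepsilon>0$, we have $\wh C_n\ge\wh C_{n,k_n}\ge\varepsilon n$ with probability tending to one. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{propQ}}
Suppose that {\bf Q} fails at $\tau_0$. Then there is $\eta>0$, with $A=[\tau_0-\eta,\tau_0+\eta]\subset(0,1)$, such that for infinitely many $n$ we have $q(k/n)\ge q(\tau_0)+\eta$ whenever $k/n\in A$. Let $\tilde q=\max(q,q(\tau_0)+\eta)$ on $A$ and $\tilde q=q$ elsewhere, and let $\tilde Z=\sup\|W_d\|/\tilde q\le Z$. For these $n$, the two weights give the same $Z_n$.

The bounds (\ref{red}) and (\ref{upper}) do not use {\bf Q}. If (\ref{main}) held, they would give $Z_n\to Z$ in law. Then (\ref{upper}) for $\tilde q$ would give $\prob(Z>x)\le\prob(\tilde Z\ge x)$ for all $x>0$, which forces $Z=\tilde Z$ a.s.

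Now let $\varphi$ be the tent function supported on $A$ with $\varphi(\tau_0)=1$, and let
\[
\zeta=W_d(\tau_0)-\tfrac12\big(W_d(\tau_0-\eta)+W_d(\tau_0+\eta)\big).
\]
The covariance of $\zeta$ is $\eta/2$ times the identity, and its covariance with $W_d(\tau)$ is $\eta\varphi(\tau)/2$ times the identity. So $\zeta$ is independent of $R=W_d-\varphi\zeta$. For almost every fixed $R$, as $\|\zeta\|\to\infty$,
\[
Z\ge\frac{\|\zeta\|}{q(\tau_0)}-O(1),\qquad \tilde Z\le\frac{\|\zeta\|}{q(\tau_0)+\eta}+O(1).
\]
Hence $\prob(Z>\tilde Z)>0$, a contradiction. \hfill$\blacksquare$

\end{document}
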